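# A Short Proof of Uniform Convergence for Bias Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Baxter (2000) says how many tasks, and how many examples of each, make the empirical loss of a hypothesis space a reliable guide to its loss on new tasks. We prove it in about a page. The usual exponential of the deviation is replaced by a product of affine factors, whose averages over a second sample and over random signs can be computed exactly. The only tail bound used is Markov's inequality. The leading constant falls from 256 to 32, the side conditions on the sample sizes disappear, and the same lemma gives the more general relative-deviation theorem.

As printed, the theorem is false, because an absolute value is misplaced in the definition of a pseudo-metric. Its measurability hypothesis also needs a small repair. We prove the corrected statement, which is the one the original argument requires, and give counterexamples showing that both repairs are needed.

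## 1. Introduction

A learner that meets many related tasks can use them to choose its hypothesis space. That choice can overfit in two ways: the tasks may be unrepresentative of their environment, and the examples may be unrepresentative of their tasks. Theorem 2 of Baxter (2000) controls both effects by covering numbers, uniformly over a family of hypothesis spaces.

This paper derives the theorem from one estimate. For independent observations $z_1,\dots,z_N$ and a function $f$ with values in $[0,1]$, consider
$$\prod_{k=1}^N\bigl[1+t\,(\mathbb E f(z_k)-f(z_k))\bigr].$$
For small $t>0$ this product is large when the sample badly underestimates the mean of $f$. It is also affine in each factor, which has two consequences:

- It is exactly the average of $\prod_k[1+t(f(z_k')-f(z_k))]$ over an independent second sample $z'$.
- The average of that second product over all exchanges $z_k\leftrightarrow z_k'$ is exactly one.

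Each element of a cover therefore contributes one to a bound on the expected supremum, and Markov's inequality finishes the proof.

### 1.1 Related Work

The second sample and the exchange argument go back to Vapnik and Chervonenkis (1971). The division of the error into a task part and an example part is Baxter's. We keep these ideas and remove the estimates that usually surround them.

- **Symmetrization of tail probabilities.** Baxter follows Pollard (1984) and Haussler (1992). His proof uses Chebyshev's inequality to introduce the second sample, Hoeffding's inequality for the exchanges, and several properties of a relative metric (his Lemmas 17 and 20–25). The Chebyshev step causes the side conditions on the sample sizes.

- **Later analyses of multiple tasks.** Maurer (2005) gives a general method for meta-learning bounds that applies to Baxter's model, and Ando and Zhang (2005) analyse multi-task learning by covering numbers. Maurer (2006) and Maurer, Pontil, and Romera-Paredes (2016) use Rademacher and Gaussian averages. Reaching the present theorem through such averages takes the bounded-differences inequality, symmetrization and a maximal inequality, and gives only the additive form.

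- **Exponential moments.** The shortest earlier route we know applies Jensen's inequality to an exponential moment (van der Vaart & Wellner, 1996, Section 2.3) and then a sub-Gaussian bound for random signs. Relative deviations can be handled by adding an offset to the process (Liang, Rakhlin, & Sridharan, 2015; Zhivotovskiy & Hanneke, 2016). Portier (2026), working with shatter coefficients for one task, instead normalizes the exponent and proves a convexity lemma for it. His argument is the closest to ours in outline. In our proof the Jensen step and the sub-Gaussian step both become identities, and the relative form needs no change of process. The price is one use of $\log(1+u)\ge u-u^2$.

- **Products in place of exponentials.** The product above is the gambler's wealth in the betting approach to mean estimation (Waudby-Smith & Ramdas, 2024). Jang, Jun, Kuzborskij, and Orabona (2023) use it for PAC-Bayes bounds. Its pairing with the logarithmic inequality is familiar from the Prod algorithm of Cesa-Bianchi, Mansour, and Stoltz (2007). Our contribution is to carry this product through symmetrization and covering.

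### 1.2 Overview of the Paper

Section 2 states the model and the theorem, including the two corrections. Section 3 contains the whole proof. Section 4 checks that the application to feature learning is unaffected. The appendices hold the counterexamples and the measure-theoretic conventions.

| Symbol | Description | Section |
|---|---|---|
| $(\mathcal P,Q)$ | Environment of tasks | 2.1 |
| $\mathbb H$ | Hypothesis space family | 2.1 |
| $\mathrm{er}_Q(\mathcal H)$, $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)$ | True and empirical loss of $\mathcal H$ | 2.1 |
| $d_{\mathbf P}$, $\mathcal C(r,\mathcal F)$ | Pseudo-metric and capacity | 2.2 |
| $\mathbb H_l^n$, $\mathbb H^*$ | Loss classes for examples and for tasks | 2.2 |
| $d_\nu$ | Relative deviation | 3.3 |

## 2. The Bias Learning Model

### 2.1 Tasks and Environments

Let $X$ and $Y$ be separable metric spaces and $l\colon Y\times Y\to[0,1]$ a loss function. A *task* is a probability distribution $P$ on $X\times Y$. An *environment* is a distribution $Q$ on the set $\mathcal P$ of tasks. For a hypothesis $h\colon X\to Y$, put $h_l(x,y):=l(h(x),y)$ and $\mathrm{er}_P(h):=\int h_l\,dP$.

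The learner has a family $\mathbb H$ of hypothesis spaces. For $\mathcal H\in\mathbb H$ define
$$\mathcal H^*(P):=\inf_{h\in\mathcal H}\mathrm{er}_P(h),\qquad \mathrm{er}_Q(\mathcal H):=\int\mathcal H^*\,dQ.$$
To generate an *$(n,m)$-sample* $\mathbf z=(z_{ij})$, draw $P_1,\dots,P_n$ independently from $Q$. Given these, draw $z_{ij}\sim P_i$ independently for $i\le n$ and $j\le m$. The empirical loss of $\mathcal H$ is
$$\hat{\mathrm{er}}_{\mathbf z}(\mathcal H):=\frac1n\sum_{i=1}^n\inf_{h\in\mathcal H}\frac1m\sum_{j=1}^m h_l(z_{ij}).$$

### 2.2 Covering Numbers

**Definition 1.** *Let $\mathcal F$ be a class of $n$-tuples $\mathbf f=(f_1,\dots,f_n)$ of measurable functions from a space $Z$ to $[0,1]$. For distributions $\mathbf P=(P_1,\dots,P_n)$ on $Z$, set*
$$d_{\mathbf P}(\mathbf f,\mathbf g):=\frac1n\sum_{i=1}^n\int|f_i-g_i|\,dP_i.\tag{1}$$
*An $r$-cover is a set of such tuples, not necessarily in $\mathcal F$, that comes within distance $r$ of every member of $\mathcal F$. The capacity $\mathcal C(r,\mathcal F)$ is the supremum over $\mathbf P$ of the least size of an $r$-cover.*

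Allowing real-valued centres would change nothing, since they can be truncated to $[0,1]$. We apply the definition to two classes:
$$\mathbb H^n_l:=\{(h_{1,l},\dots,h_{n,l}) : h_1,\dots,h_n\in\mathcal H\text{ for some }\mathcal H\in\mathbb H\},\qquad \mathbb H^*:=\{\mathcal H^*:\mathcal H\in\mathbb H\}.$$
The second is a class of 1-tuples on $Z=\mathcal P$.

**Definition 2.** *The family $\mathbb H$ is permissible if the classes $\mathbb H_l^n$ and $\mathbb H^*$ are permissible in the sense of Pollard (see Appendix B).*

These definitions differ from the printed ones in two places.

1. Baxter's Definition 3 has, in place of (1),
$$\rho_{\mathbf P}(\mathbf f,\mathbf g):=\int\Bigl|\frac1n\sum_{i=1}^n\bigl(f_i(z_i)-g_i(z_i)\bigr)\Bigr|\,dP_1(z_1)\cdots dP_n(z_n).\tag{2}$$
The two agree for 1-tuples, so the capacity of $\mathbb H^*$ is unchanged. With (2) the theorem is false (Appendix A). The original proof treats the empirical distance as invariant under exchanges of single entries (his Lemma 21), and identifies it with a distance $d_{\mathbf P}$ (his Section A.1.3). Both steps need the absolute value inside the sum, as in (1).

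2. Baxter defines permissibility by a parametrization of $\mathbb H$, and uses it to assert the two properties in Definition 2. The assertion about $\mathbb H^*$ can fail for pathological families, and the theorem is then unprovable (Appendix B). We take the two properties as the definition.

### 2.3 Uniform Convergence for Bias Learners

**Theorem 1.** *Let $\mathbb H$ be permissible, let $\mathbf z$ be an $(n,m)$-sample from any environment $Q$, and let $\varepsilon>0$ and $0<\delta<1$. If*
$$n\ge\frac{32}{\varepsilon^2}\log\frac{2\,\mathcal C(\varepsilon/32,\mathbb H^*)}{\delta}\qquad\text{and}\qquad m\ge\frac{32}{n\varepsilon^2}\log\frac{2\,\mathcal C(\varepsilon/32,\mathbb H^n_l)}{\delta},\tag{3}$$
*then with probability at least $1-\delta$,*
$$\mathrm{er}_Q(\mathcal H)\le\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)+\varepsilon\quad\text{for every }\mathcal H\in\mathbb H.\tag{4}$$

*Proof.* See Sections 3.1 and 3.2. □

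Two comparisons with the original are useful.

1. Baxter's Theorem 2 assumes
$$n\ge\max\Bigl\{\frac{256}{\varepsilon^2}\log\frac{8\,\mathcal C(\varepsilon/32,\mathbb H^*)}{\delta},\frac{64}{\varepsilon^2}\Bigr\},\qquad m\ge\max\Bigl\{\frac{256}{n\varepsilon^2}\log\frac{8\,\mathcal C(\varepsilon/32,\mathbb H_l^n)}{\delta},\frac{64}{\varepsilon^2}\Bigr\}.\tag{5}$$
The covering radius is the same, and (5) implies (3).

2. There is no floor on $m$ in (3). If $\log\mathcal C(\varepsilon/32,\mathbb H_l^n)=o(n)$, one example per task eventually meets the second condition.

## 3. Uniform Convergence Results

Let $\mathcal F$ be a permissible class as in Definition 1. Fix $\mathbf P=(P_1,\dots,P_n)$, and let $z_{ij}\sim P_i$ be independent for $i\le n$ and $j\le m$. Write $N:=nm$, $P_if_i:=\int f_i\,dP_i$, and
$$\mathrm{er}_{\mathbf P}(\mathbf f):=\frac1n\sum_iP_if_i,\qquad\hat{\mathrm{er}}_{\mathbf z}(\mathbf f):=\frac1N\sum_{i,j}f_i(z_{ij}).$$
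We may assume that all capacities below are finite.

### 3.1 A Product Inequality

**Lemma 2.** *For $|t|\le1/2$ and $r>0$,*
$$\mathbb E\,\sup_{\mathbf f\in\mathcal F}\ \prod_{i,j}\bigl[1+t\,(P_if_i-f_i(z_{ij}))\bigr]\ \le\ \mathcal C(r,\mathcal F)\,e^{4|t|rN}.\tag{6}$$

*Proof.* For $u\in[-1,1]^{n\times m}$ put $\pi(u):=\prod_{i,j}(1+tu_{ij})$, which is positive. Let $\mathbf z'$ be an independent copy of $\mathbf z$, and let $\Delta\mathbf f$ be the array with entries $f_i(z'_{ij})-f_i(z_{ij})$. By independence, the product in (6) equals $\mathbb E_{\mathbf z'}\,\pi(\Delta\mathbf f)$.

Exchanging $z_{ij}$ with $z'_{ij}$ preserves the law of $(\mathbf z,\mathbf z')$ and changes the sign of the $(i,j)$ entry of every $\Delta\mathbf f$. So the left side of (6) is at most
$$\mathbb E\sup_{\mathbf f}\pi(\Delta\mathbf f)=\mathbb E\sup_{\mathbf f}\pi(\sigma\Delta\mathbf f),$$
where $\sigma$ is an independent array of independent fair signs, acting entrywise.

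Fix $\mathbf z$ and $\mathbf z'$. Let $\hat P_i$ be the empirical distribution of the $2m$ points in their $i$th rows, and take an $r$-cover $G$ of $\mathcal F$ under $d_{\hat{\mathbf P}}$ with $|G|\le\mathcal C(r,\mathcal F)$. Every $\mathbf f$ then has a $\mathbf g\in G$ with
$$\sum_{i,j}|(\Delta\mathbf f)_{ij}-(\Delta\mathbf g)_{ij}|\le 2N\,d_{\hat{\mathbf P}}(\mathbf f,\mathbf g)\le2Nr.$$
For $a,b\in[-1,1]$ we have $1+tb\ge1/2$, and hence
$$1+ta\le(1+tb)(1+2|t||a-b|)\le(1+tb)\,e^{2|t||a-b|}.$$
Multiplying over the entries gives, for every $\sigma$,
$$\sup_{\mathbf f}\pi(\sigma\Delta\mathbf f)\le e^{4|t|rN}\sum_{\mathbf g\in G}\pi(\sigma\Delta\mathbf g).$$
As a function of $\sigma$, each $\pi(\sigma\Delta\mathbf g)$ is a product of independent factors of mean one. The sum therefore has mean $|G|$. □

To pass from products to sums we use
$$\log(1+u)\ge u-u^2\qquad(|u|\le1/2).\tag{7}$$
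This holds because the difference of the two sides vanishes at $0$ and has derivative $u(1+2u)/(1+u)$, which has the sign of $u$.

**Corollary 3.** *For $0<\eta\le1$,*
$$\Pr\bigl\{\exists\,\mathbf f\in\mathcal F:\ \mathrm{er}_{\mathbf P}(\mathbf f)>\hat{\mathrm{er}}_{\mathbf z}(\mathbf f)+\eta\bigr\}\le\mathcal C(\eta/16,\mathcal F)\,e^{-\eta^2N/8}.$$

*Proof.* Take $t=\eta/2$ and $r=\eta/16$. By (7), the product in (6) for such an $\mathbf f$ exceeds $e^{N(t\eta-t^2)}=e^{\eta^2N/4}$. The right side of (6) is $\mathcal C(\eta/16,\mathcal F)e^{\eta^2N/8}$. Apply Markov's inequality. □

Corollary 3 already contains Baxter's bounds for one task and for $n$ fixed tasks (his Theorems 3 and 4).

### 3.2 Proof of Theorem 1

We may assume $\varepsilon<1$. Apply Corollary 3 twice with $\eta=\varepsilon/2$:

- to $\mathbb H^*$, with the single row $P_1,\dots,P_n$ drawn from $Q$, so that $N=n$;
- to $\mathbb H^n_l$, conditionally on $P_1,\dots,P_n$, so that $N=nm$.

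By (3), each exceptional event has probability at most $\delta/2$. Outside them, for all $\mathcal H\in\mathbb H$ and all $h_1,\dots,h_n\in\mathcal H$,
$$\mathrm{er}_Q(\mathcal H)\le\frac1n\sum_i\mathcal H^*(P_i)+\frac\varepsilon2\le\frac1n\sum_i\mathrm{er}_{P_i}(h_i)+\frac\varepsilon2\le\frac1{nm}\sum_{i,j}h_{i,l}(z_{ij})+\varepsilon.$$
Taking the infimum over $h_1,\dots,h_n$ gives (4). □

### 3.3 Relative Deviations

Baxter obtains his main theorem, and his faster rates in the realizable case, from two-sided bounds on
$$d_\nu[x,y]:=\frac{|x-y|}{x+y+\nu}$$
(his Theorems 18 and 26). Lemma 2 gives these too, again with smaller constants and no side conditions. Let $0<\alpha<1$ and $\nu>0$.

**Corollary 4.**
$$\Pr\bigl\{\exists\,\mathbf f\in\mathcal F:\ d_\nu[\mathrm{er}_{\mathbf P}(\mathbf f),\hat{\mathrm{er}}_{\mathbf z}(\mathbf f)]>\alpha\bigr\}\le2\,\mathcal C(\alpha\nu/8,\mathcal F)\,e^{-\alpha^2\nu N/4}.$$

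*Proof.* For such an $\mathbf f$, put $x=\mathrm{er}_{\mathbf P}(\mathbf f)$ and $y=\hat{\mathrm{er}}_{\mathbf z}(\mathbf f)$, and let $t=\pm\alpha/2$ have the sign of $x-y$. Since $(a-b)^2\le a+b$ for $a,b\in[0,1]$, inequality (7) shows that the logarithm of the product in (6) is at least
$$N\Bigl[\frac\alpha2|x-y|-\frac{\alpha^2}4(x+y)\Bigr]>\frac{\alpha^2\nu N}2.$$
With $r=\alpha\nu/8$, the exponent on the right of (6) is $\alpha^2\nu N/4$. Apply Markov's inequality once for each sign of $t$. □

**Theorem 5.** *In the setting of Theorem 1, replace (3) by*
$$n\ge\frac{16}{\alpha^2\nu}\log\frac{4\,\mathcal C(\alpha\nu/16,\mathbb H^*)}\delta\qquad\text{and}\qquad m\ge\frac{16}{\alpha^2\nu n}\log\frac{4\,\mathcal C(\alpha\nu/16,\mathbb H^n_l)}\delta.$$
*Then with probability at least $1-\delta$, every $\mathcal H\in\mathbb H$ has $d_\nu[\mathrm{er}_Q(\mathcal H),\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)]\le\alpha$.*

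*Proof.* The inequality $d_\nu[x,y]\le\beta$ says exactly that $x+\nu/2$ and $y+\nu/2$ are within a factor $\kappa(\beta):=(1+\beta)/(1-\beta)$ of each other. This relation is preserved by taking infima over a common index set.

Apply Corollary 4 with $\alpha/2$ to the two classes of Section 3.2, and in the second application take infima over $h_1,\dots,h_n\in\mathcal H$. With probability at least $1-\delta$, for every $\mathcal H$, neighbouring terms of
$$\mathrm{er}_Q(\mathcal H)+\frac\nu2,\qquad\frac1n\sum_i\mathcal H^*(P_i)+\frac\nu2,\qquad\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)+\frac\nu2$$
are within a factor $\kappa(\alpha/2)$. Finally,
$$\kappa(\alpha/2)^2=\frac{1+\alpha+\alpha^2/4}{1-\alpha+\alpha^2/4}\le\kappa(\alpha).\qquad\square$$

## 4. Feature Learning

Since (1) dominates (2), the correction could have spoiled the capacity bound on which Baxter's application rests (his Theorem 6). His covering construction in fact gives the same bound for (1).

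Let $\mathbb H=\{\mathcal G\circ\phi:\phi\in\Phi\}$, where $\Phi$ is a set of feature maps $X\to V$ and $\mathcal G$ is a set of maps $V\to Y$ with permissible loss class $\mathcal G_l$. Let $\mathcal C_{\mathcal G_l}(r,\Phi)$ be the supremum over $P$ of the $r$-covering number of $\Phi$ under the pseudo-metric
$$\int\sup_{g\in\mathcal G}\bigl|g_l(\phi(x),y)-g_l(\phi'(x),y)\bigr|\,dP(x,y).$$

**Theorem 6.** *For $r_1,r_2>0$,*
$$\mathcal C(r_1+r_2,\mathbb H_l^n)\le\mathcal C(r_1,\mathcal G_l)^n\,\mathcal C_{\mathcal G_l}(r_2,\Phi).$$

*Proof.* Given $\mathbf P$, take an $r_2$-cover of $\Phi$ for the mixture $\frac1n\sum_iP_i$. For each centre $\phi'$ and each $i$, take an $r_1$-cover of $\mathcal G_l$ for the image of $P_i$ under $(x,y)\mapsto(\phi'(x),y)$.

Consider the loss tuple of $(g_1\circ\phi,\dots,g_n\circ\phi)$. Replacing $\phi$ by its centre moves it by at most $r_2$ in $d_{\mathbf P}$. Replacing each $g_{i,l}$ by its centre then moves it by at most $r_1$. Counting the resulting tuples gives the bound. □

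The capacity of $\mathbb H^*$ has not changed. So Baxter's rates for networks with $k$ features and $W$ feature weights stand: at fixed $\varepsilon$ and $\delta$, it suffices to have $O(W)$ tasks and $O(k+W/n)$ examples of each.

## 5. Conclusion

Uniform convergence for bias learners, in both additive and relative form, follows from one bound on the expected supremum of a product. That bound needs only independence, the exchange symmetry of two samples, and a cover. We have not optimized the constants. We have also discarded some information, since (7) retains the squared deviations $(P_if_i-f_i(z_{ij}))^2$. Keeping them would give bounds that reflect the variation between tasks and within tasks separately.

## Appendix A. The Printed Pseudo-Metric

Under the printed definitions, a tuple is identified with the function $\frac1n\sum_if_i(z_i)$ on $Z^n$, and covers are taken in $L^1(P_1\times\dots\times P_n)$, as in (2).

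**Proposition 7.** *With this capacity for $\mathbb H^n_l$, conditions (5) do not imply that (4) holds with probability $1-\delta$, even for finite $X$ and $Y$. The same is true if the supremum defining the capacity is extended from product measures to all probability measures on $Z^n$.*

*Proof.* Take $X=\{1,\dots,2^{20}\}$, $Y=\{0,1\}$ and the zero-one loss. Let $\mathbb H$ have the single member $\mathcal H=Y^X$, and let $Q$ be concentrated on the uniform distribution on $Z=X\times Y$. Put
$$\varepsilon=1/4,\qquad\delta=1/2,\qquad m=2^{10},\qquad n\ge2^{14}.$$

Every hypothesis has error $1/2$, so $\mathrm{er}_Q(\mathcal H)=1/2$. In each row, some hypothesis fits the first occurrence of every input. A given example repeats an earlier input of its row with probability at most $2^{-10}$. Hence $\mathbb E\,\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)\le2^{-10}$. Since (4) requires $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)\ge1/4$, it has probability at most $2^{-8}$.

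Nevertheless (5) holds. The capacity of $\mathbb H^*$ is one, and $4096\log16<2^{14}$, which gives the condition on $n$. Under a product measure, each function $\frac1n\sum_if_i(z_i)$ has standard deviation at most $1/(2\sqrt n)\le1/256$. It is thus within $1/128=\varepsilon/32$ in $L^1$ of one of the 128 constants $(2k-1)/256$, $1\le k\le128$. The capacity of $\mathbb H_l^n$ is therefore at most 128, and the condition on $m$ reduces to $m\ge64/\varepsilon^2=2^{10}$.

For the second claim, it suffices to bound the extended capacity independently of $n$ and then take $n$ large. Write $\frac1n\sum_if_i(z_i)=\langle a,\psi\rangle$, where
$$a=n^{-1/2}\bigl(f_i(\zeta)\bigr)_{i\le n,\,\zeta\in Z},\qquad\psi=n^{-1/2}\bigl(\mathbf 1[z_i=\zeta]\bigr)_{i\le n,\,\zeta\in Z}.$$
Then $\|a\|^2\le|Z|$ and $\|\psi\|=1$. Under any measure on $Z^n$, the matrix $\mathbb E\,\psi\psi^{\top}$ has trace one. Projecting $a$ onto its top $k$ eigenvectors (all of them, if there are fewer) therefore changes the function by at most $\sqrt{|Z|/k}$ in $L^2$. Take $k=\lceil4|Z|/r^2\rceil$. A Euclidean $r/2$-net of the ball of radius $\sqrt{|Z|}$ in that subspace gives an $r$-cover whose size is bounded in terms of $r$ and $|Z|$ alone. □

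## Appendix B. Measurability

A class $\mathcal F$ is *permissible* if $\mathcal F=\{\mathbf f_\tau:\tau\in T\}$, where $T$ is an analytic subset of a Polish space and each map $(z,\tau)\mapsto f_{\tau,i}(z)$ is jointly measurable. We give $\mathcal P$ the Borel $\sigma$-algebra of weak convergence and complete all probability spaces. A statement holds with probability at least $1-\delta$ if it holds on an event of at least that probability.

We use one standard fact (Pollard, 1984, Appendix C): if $\Omega$ is a complete probability space and $F\colon\Omega\times T\to\mathbb R$ is jointly measurable, then $\sup_\tau F(\cdot,\tau)$ is measurable. By a monotone class argument, $(P,\tau)\mapsto Pf_{\tau,i}$ is jointly measurable. The fact therefore covers every supremum and exceptional event in Section 3, including their joint dependence on $(\mathbf P,\mathbf z)$. That section uses permissibility for nothing else.

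Baxter's Definition 10 asks for analytic sets $S,T$ and a jointly measurable $f$ such that the loss classes of the family are $\{f(\cdot,\tau,s):\tau\in T\}$, $s\in S$. This makes $\mathbb H^n_l$ permissible, with index set $T^n\times S$. It also makes $\mathbb H^*$ permissible whenever the infimum defining $\mathcal H^*$ can be restricted to a fixed countable subset of $T$. That is the case if $f$ is continuous in $\tau$, as it is for his sigmoid networks.

In general his definition is not enough. The following adapts the well-ordering example of Durst and Dudley (1980).

**Proposition 8.** *Assume the axiom of constructibility. There are a family satisfying Baxter's Definition 10, with all capacities finite, and an environment with the following property. For all $n$ and $m$, almost surely some $\mathcal H\in\mathbb H$ has $\mathrm{er}_Q(\mathcal H)=1$ and $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H)=0$.*

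*Proof.* Under this axiom, $[0,1]$ has a well-ordering of type $\omega_1$ for which the sequences enumerating initial segments form a $\boldsymbol\Sigma^1_2$ set (Jech, 2003, Chapter 25). That is, they form the projection of a coanalytic set $S_0\subseteq S:=[0,1]^{\mathbb N}\times\mathbb N^{\mathbb N}$. Write $S\setminus S_0$ as the projection of a Borel set $B\subseteq S\times\mathbb N^{\mathbb N}$. Let $I_s$ be the countable set listed by the first coordinate of $s$.

Take $X=[0,1]$, $Y=\{0,1\}$ and $l(y,y')=y$. For $\tau=(a,b)\in[0,1]\times\mathbb N^{\mathbb N}$, let $h_{\tau,s}=1-\mathbf 1_{\{a\}}$ if $a\in I_s$ or $(s,b)\in B$, and let $h_{\tau,s}=1$ otherwise. This parametrization is Borel. The points at which some member of $\mathcal H_s:=\{h_{\tau,s}\}_\tau$ vanishes form the initial segment $I_s$ if $s\in S_0$, and all of $[0,1]$ otherwise.

These sets are nested, so $\mathbb H^*$ is totally ordered pointwise. Grouping its members by their integrals gives $\mathcal C(r,\mathbb H^*)\le\lceil1/r\rceil$. A distribution has at most $1/r$ atoms of mass above $r$, so $\mathcal C(r,\mathbb H^n_l)\le(1+1/r)^n$.

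Let $Q$ be the law of the point mass at $(a,0)$, with $a$ uniform on $[0,1]$. Then $\mathrm{er}_Q(\mathcal H_s)=1$ for all $s\in S_0$. The sampled inputs all lie in $I_s$ for some $s\in S_0$, and for that $s$ we have $\hat{\mathrm{er}}_{\mathbf z}(\mathcal H_s)=0$. □

Constructibility is consistent with ZFC if ZFC is consistent. In that case the theorem cannot be proved in ZFC from Baxter's Definition 10 alone.
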